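# Lossless Families of Unfoldings for Low-CP-Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every unfolding of a tensor of CP rank $r$ has matrix rank at most $r$. We ask when several of these matrix constraints, imposed together, are equivalent to the CP constraint near a generic tensor. Such a *lossless* family isolates the true completion for exactly those sampling patterns that are finitely CP-completable. We classify the lossless families when $r$ is at most the side lengths, and find a sharp threshold at much higher rank. For $n\times\cdots\times n$ tensors of even order $d\ge4$, any $k$ square unfoldings that separate the modes are lossless up to rank $(1-1/\sqrt k+o(1))\,n^{d/2}$, and the constant is best possible. One may take $k=\lceil\log_2d\rceil$. The proof estimates a tangent space by free probability and then removes the error term algebraically. The method also determines, asymptotically in the number of variables, when the middle catalecticant locally defines a secant variety of a Veronese variety.

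**Index Terms:** Low-rank tensor completion, CP decomposition, unfolding, finite completability, secant variety, asymptotic freeness.

## I. Introduction

Many tensor completion methods avoid the canonical polyadic (CP) decomposition. They reshape the tensor into one or more matrices and penalize the ranks of those matrices [2], [3]. Ashraphijuo and Wang [1] compared the two viewpoints. They imposed the rank bound on one unfolding at a time, and concluded from an example and from their sample bounds that unfolding discards information. We ask how much is still lost when several unfoldings are used together.

Unfoldings that come from a single tree lead to tensor-train and other tree network varieties [4], which are generally much larger than the CP variety. For $r=2$, all the unfoldings together define the closure of the set of tensors of CP rank two [5], [6]. For large $r$ they admit extra components, so the meaningful question is local.

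The closest result we know concerns symmetric tensors of order $2m$ in $n$ variables. Iarrobino and Kanev [7, Thm. 4.10A] proved that the middle unfolding locally defines the tensors of symmetric rank $r$ when $r\le\binom{n+m-2}{m-1}$. Landsberg and Ottaviani [8] record this as the best general bound known to them in even order. It has order $n^{m-1}$, although the rank constraint is nontrivial up to order $n^m$.

We treat three problems.

**Problem (i):** Which families of unfoldings are lossless when $r$ is at most the side lengths?

Theorem 1 gives an elementary answer in terms of crossing bipartitions of the modes.

**Problem (ii):** Up to what rank does a family remain lossless?

This is the main problem. Theorem 2 shows that, for crossing unfoldings of bounded aspect ratio, counting equations gives the right answer outside a window of vanishing relative width. For example, two square unfoldings of an $n\times n\times n\times n$ tensor are lossless up to rank about $0.293n^2$, and all three up to about $0.423n^2$. Theorem 3 also covers odd and growing order.

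**Problem (iii):** What is the corresponding range for symmetric tensors?

Theorem 4 extends the range of [7] by a factor of order $n$, with the optimal constant. This answers [9, Question 1.1] asymptotically in every fixed degree.

Our proofs build on three earlier ideas. The reduction to tangent spaces is that of [7], [8]. Sums of random product states obey the Marchenko–Pastur law [10], [11], and independent random matrices on overlapping tensor factors are asymptotically free [12]. We need a joint version in which all the matrices are built from the same vectors. Finally, the stationarity argument of Ådlandsvik [13], Nenashev [14], and Taveira Blomenhofer and Casarotti [15] shows that generic translates of a subspace are independent. Our subspaces already meet in pairs, so we develop a version that works modulo these intersections. The completability criteria of [1] are not used.

Section II fixes notation. Sections III and IV contain the algebraic and probabilistic arguments. Section V treats symmetric tensors, Section VI gives numerical comparisons, and Section VII concludes.

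## II. Background

### A. Preliminaries and Notations

We work over $\mathbb C$; Remark 2 discusses $\mathbb R$. Let $d\ge4$ and $V_i=\mathbb C^{n_i}$ with $n_i\ge2$. For $I\subseteq[d]$, put $V_I=\bigotimes_{i\in I}V_i$, $N_I=\dim V_I$ and $\bar I=[d]\setminus I$. Write $W=V_{[d]}$, $N=\dim W$ and $x^+=\max\{x,0\}$.

A *split* $I|\bar I$ is an unordered partition of $[d]$ into two nonempty *sides*. Its unfolding views a tensor as a matrix in $V_I\otimes V_{\bar I}$. Two splits *cross* if each side of one meets each side of the other. A family $F$ of splits is *separating* if any two modes lie on opposite sides of some member. Let $M$ be the least $N_I$ over all sides of members of $F$.

A *point* is a tuple $p=(p_1,\dots,p_d)$ of nonzero vectors $p_i\in V_i$. Put $p_I=\bigotimes_{i\in I}p_i$, and let $T(p)=\sum_iV_i\otimes p_{[d]\setminus i}$ be the tangent space to the rank-one tensors. For a list $S$ of points, define
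$$\mathcal U_S=\sum_{p\in S}p_{[d]},\qquad A_I(S)=\operatorname{span}\{p_I:p\in S\},$$
$$L_I(S)=A_I(S)\otimes V_{\bar I}+V_I\otimes A_{\bar I}(S),\qquad E_F(S)=\bigcap_{I|\bar I\in F}L_I(S).$$
We write $S+p$ for the list with $p$ appended. Two facts are used throughout.

- **Fact 1.** The vectors $p_I$ span $V_I$. Hence $s$ generic ones are independent modulo any fixed subspace of dimension at most $N_I-s$. For generic $S$ of size $s\le\min\{N_I,N_{\bar I}\}$, the unfolding of $\mathcal U_S$ therefore has rank $s$. Near it, the matrices of rank at most $s$ form a manifold with tangent space $L_I(S)$, of codimension $(N_I-s)(N_{\bar I}-s)$.

- **Fact 2.** Merge each class of modes that $F$ does not separate into a single mode. Then $E_F(p)$ is the tangent space to the rank-one tensors of the merged format. To see this, take each $p_i$ as the first basis vector. Then $L_I(p)$ is spanned by the basis tensors whose indices different from $1$ all lie on one side. In particular, $E_F(p)=T(p)$ exactly when $F$ is separating.

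### B. Problem Statement and a Motivating Example

Let $\sigma_r$ be the closure of the set of tensors of CP rank at most $r$. Let $Y_F\supseteq\sigma_r$ be the set of tensors whose unfoldings in $F$ all have rank at most $r$.

**Definition 1.** The family $F$ is *lossless at rank $r$* if $Y_F$ and $\sigma_r$ coincide near a generic point of $\sigma_r$. Equivalently, $\sigma_r$ is an irreducible component of $Y_F$.

For example, consider
$$e_1^{\otimes4}+e_2^{\otimes4}+t\,e_1\otimes e_1\otimes e_2\otimes e_2 .$$
Its four matricizations and its unfolding $12|34$ have rank two for every $t$, so these five constraints do not detect the perturbation. The crossing unfolding $13|24$ has rank three whenever $t\ne0$.

## III. Deterministic Conditions for Losslessness

### A. Geometry

The first lemma explains what losslessness means for completion. A pattern $\Omega$ of observed entries is *finitely CP-completable* if the projection $\sigma_r\to\mathbb C^\Omega$ has finite generic fibers.

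**Lemma 1.** The family $F$ is lossless if and only if, for every finitely CP-completable $\Omega$, a generic $\mathcal U\in\sigma_r$ is isolated among the tensors of $Y_F$ that agree with it on $\Omega$.

*Proof.* One direction is immediate. If $F$ is not lossless, then $\sigma_r$ lies in a component of $Y_F$ of larger dimension. Choose $\dim\sigma_r$ entries that are algebraically independent on $\sigma_r$. They form a finitely CP-completable pattern. The fiber of the larger component has positive dimension at $\mathcal U$. ∎

**Lemma 2.**

(a) If $r\le M$ and $E_F(S)=\sum_{p\in S}T(p)$ for generic $S$ of size $r$, then $F$ is lossless.

(b) If $N-\sum_{I|\bar I\in F}(N_I-r)^+(N_{\bar I}-r)^+>\dim\sigma_r$, then $F$ is not lossless.

*Proof.* (a) Among the local equations of the manifolds in Fact 1, choose a maximal set with independent differentials at $\mathcal U_S$. They define a manifold that contains $Y_F$ locally and has tangent space $E_F(S)$. The map $S'\mapsto\mathcal U_{S'}$ into this manifold is a submersion at $S$, so its image contains a neighborhood of $\mathcal U_S$.

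(b) Every component of $Y_F$ has codimension at most the sum of the codimensions of the determinantal varieties. ∎

**Theorem 1.** Let $2\le r\le\min_in_i$. Then $F$ is lossless if and only if every split with at least two modes on each side crosses a member of $F$.

*Proof.* Change bases so that $\mathcal U_S=\sum_{l\le r}e_l^{\otimes d}$. Then $E_F(S)$ is spanned by the basis tensors $e_{x_1}\otimes\cdots\otimes e_{x_d}$ with the following property: every member of $F$ has a side on which $x$ is constant, with value at most $r$.

Suppose the condition holds, and take such an $x$. Some member of $F$ has two or more modes on each side. Hence $J=\{i:x_i=l\}$ has at least two elements for some $l\le r$. Every member has a side inside $J$ or inside $\bar J$, so none crosses $J|\bar J$. Thus $|J|\ge d-1$, and the basis tensor lies in $\sum_pT(p)$. Apply Lemma 2(a).

Conversely, suppose that $J|\bar J$ violates the condition, and consider $\mathcal U_S+t\,e_1^{\otimes J}\otimes e_2^{\otimes\bar J}$. Each member of $F$ has a side $I$ inside $J$ or $\bar J$, and the tensor lies in $A_I(S)\otimes V_{\bar I}$. So it belongs to $Y_F$. For $t\ne0$, any unfolding that crosses $J|\bar J$ has rank $r+1$, so the tensor is not in $\sigma_r$. ∎

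**Remark 1.** A separating family of pairwise crossing splits satisfies the condition. Indeed, suppose each member has a side inside $J$ or $\bar J$. These sides meet pairwise, so they all lie in one of the two sets, say $J$. Then no member separates two modes of $\bar J$, and $|\bar J|\le1$.

### B. Growth of the Excess Tangent Space

We now show that a single excess tangent vector forces quadratically many at a larger rank. The statement is abstract so that it also applies in Section V.

Let a complex algebraic group act transitively on an irreducible variety $X$, and let $W\subseteq\widehat W$ be finite-dimensional modules. Let $L(p)\subseteq\widehat W$, $p\in X$, be an equivariant family of subspaces. Put $L(S)=\sum_{p\in S}L(p)$ and $E(S)=L(S)\cap W$.

**Assumption 1.** There are positive integers $\kappa,R$ such that, for generic points:

- (A1) $\dim(L(p)\cap L(S))=\kappa|S|$ whenever $|S|<R$.
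- (A2) The subspaces $W,\ L(p)\cap L(q_1),\dots,L(p)\cap L(q_R)$ are independent.
- (A3) For $|S|=R$, the space $L(S)+W$ contains no submodule strictly larger than $W$.

**Lemma 3.** Suppose Assumption 1 holds and $r\le R-12$. Then either $E(S)=\bigoplus_{p\in S}E(p)$ for generic $S$ of size $r$, or $\dim E(S)\ge(R-r)^2/100$ for generic $S$ of size $R$.

*Proof.* By transitivity we may fix $p$; all other points are generic. Let $D(S)$ and $C(q)$ be the images of $L(S)$ and $L(p)\cap L(q)$ in $\widehat W/W$. For $|S|=s\le R$, put
$$C(S)=\bigoplus_{q\in S}C(q),\qquad B(S)=D(p)\cap D(S),\qquad h(s)=\dim B(S)-\kappa s .$$
The sum is direct by (A2). Since $C(S)\subseteq B(S)$, we have $h(s)\ge0$.

*Step 1: $h$ measures the excess.* Since $\dim E(S)=\dim L(S)-\dim D(S)$, (A1) gives
$$\dim E(S+p)=\dim E(S)+\dim E(p)+h(s)\qquad(s<R).\tag{1}$$
Suppose $h(s)=0$. Write $x\in E(S+p)$ as $x'+x''$ with $x'\in L(p)$ and $x''\in L(S)$. The image of $x'$ lies in $B(S)=C(S)$, so $x'-c\in W$ for some $c\in L(p)\cap L(S)$. Then $x=(x'-c)+(x''+c)$ lies in $E(p)+E(S)$. This sum is direct by (1).

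The first alternative therefore holds unless $h(s_0)>0$ for some $s_0<r$. Assume from now on that such an $s_0$ exists.

*Step 2: crowded sizes.* Call $s\le R-3$ *crowded* if $B(S)$ meets $C(q_1)+C(q_2)+C(q_3)$ nontrivially. In that case, take $\lfloor(R-s)/3\rfloor$ disjoint triples of new points. Each triple gives a nonzero vector of $B(S)$, and by (A2) these vectors are independent modulo $C(S)$. Hence
$$h(s)\ge\lfloor(R-s)/3\rfloor .$$
If $s$ is not crowded, then no smaller size is crowded.

*Step 3: if $s$ is not crowded and $h(s)>0$, then $h(s+1)>h(s)$.* We have $B(S+q)\supseteq B(S)\oplus C(q)$. Suppose that equality holds. For $t=s,s-1,\dots,0$ we construct subspaces $B_t(S)$, depending rationally and symmetrically on a list $S$ of $t$ points, such that:

(a) $\dim B_t(S)=\kappa t+h(s)$, and $C(S)\subseteq B_t(S)\subseteq B(S+S')$ for generic $S'$ of size $s-t$;

(b) $B_t(S+q)+C(q')=B_t(S+q')+C(q)$ for $|S|=t-1$.

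Since $s$ is not crowded, (a) implies:

(c) $B_t(S)$ and any three further generic spaces $C(q)$ are independent.

Start with $B_s=B$. Here both sides of (b) equal $B(S+q+q')$.

Given $B_t$, let $|S|=t-1$ and put $K_j=B_t(S+q_j)$ for $j=1,2,3$. By (a)–(c),
$$K_i+K_j=K_i\oplus C(q_j)\quad(i\ne j),\qquad K_1+K_2+K_3=K_1\oplus C(q_2)\oplus C(q_3).$$
So $K_3\cap K_1$, $K_3\cap K_2$ and $K_3\cap(K_1+K_2)$ all have codimension $\kappa$ in $K_3$, and they coincide. Thus $K_1\cap K_3$ does not depend on $q_1$. By symmetry it does not depend on $q_3$ either. Call it $B_{t-1}(S)$. It satisfies (a), and hence (c), so
$$B_t(S+u)=B_{t-1}(S)\oplus C(u).\tag{2}$$

To check (b) for $B_{t-1}$, denote its two sides by $K$ and $K'$. By (2) and property (b) for $B_t$, we have $K+C(u)=K'+C(u)$ for generic $u$. Intersecting these spaces for two generic values of $u$ and using (c) gives $K=K'$.

The construction ends with a fixed space $B_0\ne0$. It lies in $D(S)$ for generic $S$ of size $s$, and so also for generic $S$ of size $R$. The vectors that lie in $D(S)$ for generic $S$ of size $R$ form a submodule of $\widehat W/W$. This contradicts (A3).

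*Step 4: summation.* Steps 2 and 3 give
$$h(s)\ge\min\{s-s_0+1,\ \lfloor(R-s)/3\rfloor\}\qquad(s_0\le s\le R-3).$$
Put $\Delta=R-r$. The interval $[r+\Delta/4,\,r+\Delta/2]$ contains at least $\Delta/8$ integers $s$, and each has $h(s)\ge\Delta/12$. Summing (1) proves the second alternative. ∎

The next lemma will be used to verify (A3). Let $\mathbf 1=(1,\dots,1)\in\mathbb C^k$.

**Lemma 4.** Let $L_1,\dots,L_k$ be subspaces of an $N$-dimensional space $W$, and put $L=\bigoplus_jL_j\subseteq W\otimes\mathbb C^k$. Let $u\in\mathbb C^k$ be nonconstant, and put
$$E'=\bigcap_{u_j=u_1}L_j,\qquad E''=\bigcap_{u_j\ne u_1}L_j .$$
Then
$$\dim\frac{L+W\otimes\mathbf 1+W\otimes u}{L+W\otimes\mathbf 1}\ \ge\ \frac{N-\dim E'-\dim E''}{k}.$$

*Proof.* The annihilator of $L+W\otimes\mathbf 1$ is $Z=\{(f_j):f_j\in L_j^\perp,\ \sum_jf_j=0\}$. The left side is the rank $\rho$ of the map $f\mapsto\sum_ju_jf_j$ on $Z$.

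Write $uf=(u_jf_j)_j$ and $Z_t=\{f:f,uf,\dots,u^tf\in Z\}$. Each $Z_{t+1}$ has codimension at most $\rho$ in $Z_t$, so $\dim Z/Z_{k-1}\le k\rho$. By Lagrange interpolation, the map $f\mapsto\sum_{u_j=u_1}f_j$ vanishes on $Z_{k-1}$. It sends $Z$ onto $E'^\perp\cap E''^\perp$, which has dimension at least $N-\dim E'-\dim E''$. ∎

## IV. Probabilistic Analysis and Sharp Thresholds

Let $F$ have $k\ge2$ members. Let $\nu$ be the minimum of $N_{I\cap J}$ over sides $I,J$ of distinct members, where $N_\emptyset=1$. Note that $M\ge\nu^2$. For $s\le M$, the total codimension of the rank constraints, divided by $N$, is
$$\theta_F(s)=\sum_{I|\bar I\in F}\Big(1-\frac s{N_I}\Big)\Big(1-\frac s{N_{\bar I}}\Big).$$

### A. Random Factors

Write $\operatorname{tr}$ for the normalized trace. A *random phase vector* in $\mathbb C^n$ has independent coordinates, each uniform on the circle of radius $n^{-1/2}$.

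**Lemma 5.** Let $\pi$ be a partition of $[\ell]$ into $b$ blocks. Assign independent random phase vectors in $\mathbb C^n$, $n\ge2$, to the blocks. Let $P_j$ be the orthogonal projection onto the vector of the block containing $j$. Then
$$\mathbb E\operatorname{tr}(P_1\cdots P_\ell)=n^{-b}w_n(\pi),$$
where $w_n(\pi)=1$ if $\pi$ is noncrossing, and $0\le w_n(\pi)\le n^{-\gamma}$ otherwise. Here $\gamma>0$ depends only on $\ell$.

*Proof.* If $\pi$ is noncrossing, remove interval blocks one at a time, using $P^2=P$ and $\mathbb EP=\mathrm{Id}/n$.

In general, form a directed multigraph on the blocks, with an edge from the block of $j$ to that of $j+1$ for each $j$ modulo $\ell$. Label the edges by elements of $[n]$. Call a labeling *balanced* if the incoming and outgoing labels agree as multisets at every vertex, and hence across every cut. Expanding the trace shows that its expectation is $n^{-\ell-1}$ times the number of balanced labelings.

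Fix a spanning tree. Its fundamental cuts show that the labels of the $\ell-b+1$ other edges determine a balanced labeling. So $w_n(\pi)$ is the probability that uniform random labels on those edges extend to a balanced labeling.

If two blocks cross, a fundamental cut separating them has at least two edges in each direction. Some non-tree edge of this cut points the same way as its tree edge, and it must share its label with an edge pointing the other way. Therefore
$$w_n(\pi)\le1-(1-1/n)^\ell\le\min\{1-2^{-\ell},\ \ell/n\}\le n^{-\gamma}$$
for a suitable $\gamma$. ∎

We use three standard facts from free probability [16], [17]:

- Subalgebras are free exactly when their mixed free cumulants vanish.
- The free Poisson law of rate $c\in[0,1]$ has moments $\sum_{\pi\text{ noncrossing}}c^{|\pi|}$, support in $[0,4]$, and mass $1-c$ at zero.
- Free projections $e,f$ in a tracial von Neumann algebra satisfy $\tau(e\wedge f)=(\tau(e)+\tau(f)-1)^+$.

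**Lemma 6.** Fix $k$. For generic $S$ of size $s\le M$,
$$\dim E_F(S)=\big((1-\theta_F(s))^++o(1)\big)N\qquad\text{as }\nu\to\infty,$$
uniformly in $d$, the format, $F$ and $s$. For a single split the formula is exact.

*Proof.* Fact 1 gives the lower bound and the last sentence. For the upper bound, it suffices to consider a sequence of instances in which $s/N_I\to c_I$ for each of the $2k$ sides.

Choose all the factors $p_i$, $p\in S$, as independent random phase vectors. Their support is Zariski dense, so $S$ is almost surely generic. On $W$, define
$$G_I=\sum_{p\in S}p_Ip_I^*\otimes\mathrm{Id}_{\bar I}.$$

*Joint moments.* Expand a product of these operators, and group the terms according to which points coincide. Since the modes are independent, Lemma 5 gives
$$\mathbb E\operatorname{tr}(G_{I_1}\cdots G_{I_\ell})=\sum_\pi\frac{s(s-1)\cdots(s-|\pi|+1)}{\prod_{\beta\in\pi}N_{I(\beta)}}\ \prod_{i=1}^dw_{n_i}(\pi_i).$$
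Here $\pi$ runs over the partitions of $[\ell]$, $I(\beta)=\bigcup_{j\in\beta}I_j$, and $\pi_i$ is the restriction of $\pi$ to $\{j:i\in I_j\}$. An empty restriction has weight one.

If a block involves two different sides, then $N_{I(\beta)}\ge\nu M$, and the term tends to zero. So suppose each block has a single side. If two blocks cross and their sides $I,J$ are not complementary, then the modes in $I\cap J$ contribute a factor at most $\nu^{-\gamma}$. That term also tends to zero.

Call the remaining partitions *admissible*. For these every $\pi_i$ is noncrossing, so the moment converges to
$$\sum_{\pi\text{ admissible}}\ \prod_{\beta\in\pi}c_{I(\beta)}.\tag{3}$$

As in [18], group the blocks of $\pi$ into connected components under crossing. The components form a noncrossing partition. Thus (3) is a moment–cumulant expansion, whose free cumulants are the sums over connected admissible partitions. Such a partition involves only one split, so the mixed cumulants vanish. For words in a single split, (3) factors into two free Poisson moments.

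Hence $(G_I)$ converges in moments to a family $(g_I)$ in which the $k$ pairs $\{g_I,g_{\bar I}\}$ are free. Each pair consists of commuting, independent free Poisson variables of rates $c_I$ and $c_{\bar I}$.

*Kernel projections.* Let $Q_I$ and $q_I$ be the projections onto the kernels of $G_I$ and $g_I$. Almost surely $\operatorname{tr}Q_I=1-s/N_I$. For $\varphi(x)=(1-x/4)^a$ and even $t$,
$$\mathbb E\operatorname{tr}|\varphi(G_I)-Q_I|^t=\mathbb E\operatorname{tr}\varphi(G_I)^t-(1-s/N_I)\ \longrightarrow\ \tau\big(|\varphi(g_I)-q_I|^t\big).$$
The right side tends to zero as $a\to\infty$. By the noncommutative Hölder inequality, $(Q_I)$ converges in moments to $(q_I)$.

The operator $H=\sum_{I|\bar I\in F}Q_IQ_{\bar I}$ has spectrum in $[0,k]$ and kernel $E_F(S)$. Its mean spectral measure converges weakly to the law of $\sum q_Iq_{\bar I}$. The summands are free projections of traces $(1-c_I)(1-c_{\bar I})$, so this law has mass
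$$\tau\Big(\bigwedge(1-q_Iq_{\bar I})\Big)=\Big(1-\sum(1-c_I)(1-c_{\bar I})\Big)^+$$
at zero. The portmanteau theorem for the closed set $\{0\}$ gives the upper bound. ∎

### B. The Threshold

**Theorem 2.** For every $k\ge2$ and $0<\epsilon<1$ there is $\nu_0$ with the following property. Let $F$ be a family of $k$ splits, in any order and format, with $\nu\ge\nu_0$ and $M^2\ge\epsilon N$. Let $S$ be a generic list of $r$ points.

(i) If $r\le(1-\epsilon)M$ and $\theta_F(r)\ge1+\epsilon$, then
$$E_F(S)=\bigoplus_{p\in S}E_F(p),$$
and $F$ is lossless if and only if it is separating.

(ii) If $r\le M$ and $\theta_F(r)\le1-\epsilon$, then the $k$ rank constraints meet transversally at $\mathcal U_S$. Near $\mathcal U_S$, the set $Y_F$ is a manifold of dimension exactly $(1-\theta_F(r))N$, and $F$ is not lossless.

*Proof.* Use the setting of Section III-B with the group $\prod_iGL(V_i)$. Take $\widehat W=W\otimes\mathbb C^k$, identify $W$ with $W\otimes\mathbf 1$, and put $L(S)=\bigoplus_{I|\bar I\in F}L_I(S)$. Then $E(S)=E_F(S)$. Since $W$ is irreducible, the submodules of $\widehat W$ are the spaces $W\otimes\Lambda$ with $\Lambda\subseteq\mathbb C^k$.

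Put $\Delta=\lfloor\epsilon M/(4k)\rfloor$. Changing $s$ by $\Delta$ changes $\theta_F(s)$ by at most $\epsilon/2$. For large $\nu$, the ratio $\Delta^2/N$ is bounded below by a positive constant depending only on $k$ and $\epsilon$.

(i) Take $R=r+\Delta\le(1-\epsilon/2)M$. We verify Assumption 1.

For $|S|<R$ we have $L_I(p)\cap L_I(S)=(p_I\otimes A_{\bar I}(S))\oplus(A_I(S)\otimes p_{\bar I})$. This gives (A1) with $\kappa=2k$.

For (A2), suppose that one tensor $w$ equals $p_I\otimes y_{\bar I}+y_I\otimes p_{\bar I}$ for every member of $F$, where $y_I\in A_I(q_1,\dots,q_R)$ for every side $I$. Fix $I$, and take a side $J$ of another member, so that $w\in L_J(p)$. Contract each mode $i\in\bar I$ with a covector taking the value $1$ at $p_i$. This shows that
$$y_I\in p_{I\cap J}\otimes V_{I\setminus J}+V_{I\cap J}\otimes p_{I\setminus J}.$$
This space does not depend on the $q_j$, and its dimension is at most $2N_I/\nu\le N_I-R$. Fact 1 gives $y_I=0$, which proves (A2).

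For (A3), note that $\theta_F(R)\ge1+\epsilon/2$ and that each of its summands is at least $\epsilon^2/4$. Let $|S|=R$, and divide $F$ into any two nonempty families $F',F''$. By Lemma 6,
$$N-\dim E_{F'}(S)-\dim E_{F''}(S)\ge(\epsilon^2/4-o(1))N>0 .$$
By Lemma 4, $L(S)+W$ contains no space $W\otimes u$ with $u$ nonconstant. This is (A3).

Lemma 6 also gives $\dim E_F(S)=o(N)<\Delta^2/100$ for $|S|=R$. So the first alternative of Lemma 3 holds.

If $F$ is separating, it is lossless by Fact 2 and Lemma 2(a). Otherwise, the sums of $r$ rank-one tensors of the merged format have as closure an irreducible subvariety of $Y_F$ containing $\sigma_r$. Its dimension is at least $r\dim E_F(p)>r\dim T(p)\ge\dim\sigma_r$.

(ii) Here the stationarity argument of [15] suffices. Since $\theta_F(0)=k\ge2$, we have $r\ge\Delta$. For generic $S_0$ of size $r-\Delta$, Lemma 6 gives
$$\operatorname{codim}_{\widehat W}(L(S_0)+W)=\dim E_F(S_0)-(1-\theta_F(r-\Delta))N=o(N).\tag{4}$$

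Let $W'$ be the submodule of vectors that lie in $L(S)+W$ for generic $S$ of size $r$. Suppose $W'\ne\widehat W$, and let $D(S)$ now denote the image of $L(S)$ in $\widehat W/W'$. One of the $k$ coordinate copies of $W$ injects into this quotient, so $\dim D(p)\ge M$.

Put $b(s)=\dim(D(p)\cap D(S))$ for generic $S$ of size $s$. Suppose that $b(s)=b(s+1)$ for some $s<r$. Then $D(p)\cap D(S)$ is unchanged when one point of $S$ is replaced by a new generic point. It is therefore independent of $S$, and so it is zero by the definition of $W'$.

Thus $b$ increases strictly once it is positive, up to $s=r$. It follows that $\dim D(p)-b(s)\ge r-s$ for $s<r$. The left side is the dimension gained by adding a point to $S$. Summing over $r-\Delta\le s<r$ shows that the codimension in (4) is at least $\Delta^2/2$, a contradiction.

Hence $L(S)+W=\widehat W$, which is transversality. Finally, two members of $F$ divide the modes into four classes, each of dimension at most $N/(M\nu)$. So $\dim\sigma_r\le r\dim T(p)\le4N/\nu<\epsilon N$, and $F$ is not lossless. ∎

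**Remark 2.** The tangent space identities are conditions on ranks of matrices with integer polynomial entries, so they hold for almost every real $S$. The proof of Lemma 2(a) works over $\mathbb R$. Hence the local descriptions in Theorems 1 and 2 also hold for real tensors.

### C. Cubical Tensors

In odd order the unfoldings of a cubical tensor are far from square. The next lemma lets us shorten one mode first.

**Lemma 7.** Let $F$ be separating, and suppose $r+\sum_{i\in I}n_i\le N_I$ for every side $I$. If $E_F(S)=\bigoplus_pT(p)$ for generic $S$ of size $r$, then the same holds after $n_d$ is increased.

*Proof.* Replace $V_d$ by $V_d\oplus V'$, keeping $S$ generic in the old format. The new intersection is $E_F(S)\oplus(K\otimes V')$, where
$$K=\bigcap_{\text{sides }I\not\ni d}A_I(S)\otimes V_{[d-1]\setminus I}.$$

Let $y\in K$ and $0\ne v\in V_d$. Then $y\otimes v\in E_F(S)$, so it is the derivative of $\mathcal U_S$ along some variations $\dot p_i$ of the factors. For a side $I\not\ni d$, reduction modulo $A_I(S)$ gives $\sum_p\dot p_I\otimes p_{\bar I}\equiv0$. Hence each $\dot p_I$ lies in $A_I(S)$.

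By Fact 1, the other $r-1$ points are independent modulo the tangent space to the rank-one tensors at $p_I$. So $\dot p_I\in\mathbb Cp_I$, and $\dot p_i\in\mathbb Cp_i$ for all $i\in I$. Since $F$ is separating, this covers every $i<d$. Therefore $K=A_{[d-1]}(S)$.

The required identity thus holds at this special $S$. It holds generically by semicontinuity, because all the spaces $A_I(S)$ have dimension $r$. ∎

Now let all $n_i=n$ and $m=\lfloor d/2\rfloor$. Say that $F$ has *threshold* $c$ if the following holds for every $\epsilon>0$ and all large $n$: the family is lossless for $r\le(c-\epsilon)n^m$, and is not lossless for $(c+\epsilon)n^m\le r\le n^m$. For $r\ge n^m$, every unfolding constraint is vacuous.

**Theorem 3.**

(a) Let $d=2m$. Every separating family of $k$ splits into equal halves has threshold $1-1/\sqrt k$. Such a family exists with $k=\lceil\log_2d\rceil$. The family of all splits has threshold $1-\sqrt{2/\binom{2m}m}$.

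(b) Let $d=2m+1$. Take $k$ distinct splits of $[2m]$ into equal halves, and add mode $d$ to one side of each. If the resulting family is separating, it has threshold $1-1/k$.

(c) For every $\epsilon>0$ there is $d_0$ such that the family of all splits is lossless whenever $d\ge d_0$, $n\ge2$ and $r\le(1-\epsilon)n^m$.

*Proof.* The negative assertions follow from Lemma 2(b) and $\dim\sigma_r\le dnr$. For the family of all splits in (a), note that unequal splits impose no condition when $r\ge n^{m-1}$. For the positive assertions, note that adding splits preserves losslessness.

(a) Here $\nu\ge n$, $M^2=N$ and $\theta_F(r)=k(1-r/n^m)^2$, so Theorem 2 applies. To obtain $k=\lceil\log_2d\rceil$, label the modes by distinct binary words of length $k$, using a set of words closed under complementation. Split by each digit. These splits have equal halves and separate the modes. They are distinct, since $k-1$ splits separate at most $2^{k-1}<d$ modes.

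(b) First replace $n_d$ by a constant $t$. Then $\nu\ge n$ and $M^2=N/t$. For $r\le(1-1/k-\epsilon)n^m$ we have $\theta_F(r)\ge(1+k\epsilon)(1-1/t)$, which exceeds $1$ when $t$ is large. Apply Theorem 2(i), then Lemma 7, then Lemma 2(a).

(c) Assume $\epsilon\le1/2$. If $d$ is odd, first put $n_d=2$, and attach this mode to either side of each split below. Choose $\lceil2/\epsilon^2\rceil$ independent uniform splits of $[2m]$ into halves. With probability tending to one, any two sides of different splits share at least $m/3$ modes. Fix such a family $F_0$.

A further random split separates two given modes $i,j$ with probability at least $1/2$ (attach mode $d$ at random when $d$ is odd). So for large $m$ there is a family $F_{ij}\supset F_0$, with one more member, that separates $i,j$ and has the same intersection property.

Theorem 2(i) applies to $F_0$ and to every $F_{ij}$, since $\nu\ge2^{m/3}$, $M^2\ge N/2$ and $\theta\ge2$. Put $F=\bigcup F_{ij}$. Intersecting inside the direct sum $\bigoplus_pE_{F_0}(p)$ gives $E_F(S)=\bigoplus_pT(p)$. If $d$ is odd, apply Lemma 7, whose hypothesis holds because $dn\le\epsilon n^m$ for large $d$. Lemma 2(a) finishes the proof. ∎

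**Remark 3.** By Lemma 1, every guarantee of finite CP-completability transfers to a lossless family. For example, fix $d$ and $r$. By [19], $n\log n+O(n\log\log n)$ uniformly random entries then isolate a generic tensor under the matrix constraints alone, with high probability.

**Remark 4.** Losslessness is a local property. For $d=4$ and $8<n\le r\le n^2$, the set $Y_F$ contains $V_1\otimes V_2\otimes V_3\otimes V'$ for any $V'\subseteq V_4$ of dimension $\lfloor r/n\rfloor$. This space has larger dimension than $\sigma_r$. We make no claim about completions far from the true tensor.

## V. Conditions for Symmetric Tensors

Fix $m\ge2$. In this section, $V=\mathbb C^n$, $M=\binom{n+m-1}m$ and $k=\frac12\binom{2m}m$. The square unfoldings of a symmetric tensor of order $2m$ reduce to one $M\times M$ matrix, the middle catalecticant. Let $\mathcal I_m(S)$ be the space of forms of degree $m$ that vanish on a list $S$ of vectors in $V$.

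**Theorem 4.** Fix $\epsilon>0$, let $n$ be large, and let $S$ consist of $r$ generic vectors. If $r\le(1-1/\sqrt k-\epsilon)M$, then:

(a) the products of two elements of $\mathcal I_m(S)$ span all forms of degree $2m$ that are singular at $S$;

(b) the closure of the sums of $r$ powers $p^{2m}$ is an irreducible component of the locus where the middle catalecticant has rank at most $r$.

Both statements fail if $(1-1/\sqrt k+\epsilon)M\le r\le M$.

*Proof.* Use the group $GL(V)$ and $\widehat W=\operatorname{Sym}^2(\operatorname{Sym}^mV)$. Let $W\cong\operatorname{Sym}^{2m}V$ be the span of the elements $p^m\cdot p^m$. Since $M^2/2\sim k\dim W$, in the upper range we have
$$\binom{M-r+1}2<\dim W-rn .$$
The left side bounds both the dimension of the span in (a) and the codimension of every component of the locus in (b). So both statements fail.

For the lower range, put $L(p)=p^m\cdot\operatorname{Sym}^mV$. Then $L(S)$ is the tangent space to the symmetric matrices of rank $|S|$, and the annihilator of $E(S)$ in $W^*$ is the span in (a). For one point, a monomial calculation gives $E(p)=p^m\cdot p^{m-1}V$. Its annihilator consists of the forms singular at $p$. It is therefore enough to prove $E(S)=\bigoplus_pE(p)$. Part (a) then follows by duality, and (b) follows as in Lemma 2(a).

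Put $c=1-1/\sqrt k-\epsilon/4$ and $R=\lfloor(c-\epsilon/4)M\rfloor$. Condition (A1) holds with $\kappa=1$. Condition (A2) holds because $R$ generic powers $q^m$ are independent modulo $p^{m-1}V$. By Lemma 3, it remains to prove, for $|S|=R$, both (A3) and $\dim E(S)=o(n^{2m})$.

For a submodule $W'$, let $\rho(W')$ be the dimension of its image in $\widehat W/L(S)$. This is lower semicontinuous on lists whose $m$-th powers are independent, so we may bound it from below by specializing $S$.

Fix a large integer $b$. Decompose $V$ into $b$ blocks $V_1,\dots,V_b$ of dimension $n'=\lfloor n/b\rfloor$ and a remainder. For each $m$-set $I\subseteq[b]$, choose $\lfloor c\,n'^m\rfloor$ generic vectors in $\bigoplus_{i\in I}V_i$. The components of their $m$-th powers in $V_I\subseteq\operatorname{Sym}^mV$ are independent generic product vectors; let $A_I$ be their span. Their components in $V_{I'}$ vanish for every other $m$-set $I'$. Hence all the chosen powers are independent. There are at least $R$ of them when $b$ and $n$ are large, and we take $S$ among them.

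Grade $\widehat W$ by the degrees in the blocks. For a $2m$-set $J\subseteq[b]$, the multilinear piece is
$$\widehat W_J=\bigoplus_{I|J\setminus I,\ |I|=m}V_I\otimes V_{J\setminus I}=V_J\otimes\mathbb C^k,$$
and the corresponding piece of $W$ is $V_J\otimes\mathbf 1$. The projection of $L(S)$ to $\widehat W_J$ lies in
$$L^J=\bigoplus_{I|J\setminus I}\big(A_I\otimes V_{J\setminus I}+V_I\otimes A_{J\setminus I}\big).$$
Every submodule $W'$ is graded, so
$$\rho(W')\ge\sum_J\dim\big((W'_J+L^J)/L^J\big).\tag{5}$$

By semicontinuity, the upper bound of Lemma 6 remains valid when each side has its own generic points. Since $k(1-c)^2>1$, each term of (5) for $W'=W$ is $(1-o(1))n'^{2m}$. Also,
$$\binom b{2m}n'^{2m}=(1-O(1/b)-o(1))\dim W.$$
As $b$ can be arbitrarily large, the generic value of $\dim E(S)=\dim W-\rho(W)$ is $o(n^{2m})$.

Now let $W'\supsetneq W$. A nonzero polynomial module of degree $2m$ has a nonzero multilinear weight space on any $2m$ basis vectors. Apply this to $W'/W$. It follows that each $W'_J$, being a $\prod_{i\in J}GL(V_i)$-submodule, contains $V_J\otimes u$ for some nonconstant $u$. By Lemmas 4 and 6, each term of (5) is then at least $(1+\delta-o(1))n'^{2m}$, where
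$$\delta=\tfrac1k\min\{(1-c)^2,\ k(1-c)^2-1\}>0 .$$
Since $\delta$ does not depend on $b$, we get $\rho(W')>\dim W\ge\rho(W)$ for large $b$ and $n$. Hence $W'\not\subseteq L(S)+W$, which is (A3). ∎

## VI. Numerical Comparisons

The example in [1] has $d=7$, $n=1000$ and $r\le150$. Split the modes $1,\dots,7$ by their three binary digits. These splits cross pairwise and separate the modes, so they are lossless by Theorem 1 and Remark 1. For $r=150$, the table lists the local dimension of each model. This is the least number of entries that can isolate the tensor.

| Constraints | Local dimension |
|---|---|
| Best single unfolding | $r(n^3+n^4-r)\approx1.5\times10^{14}$ |
| Six tensor-train unfoldings [20] | $2nr+5nr^2-6r^2\approx1.1\times10^8$ |
| Three crossing unfoldings | $r(7n-6)=1{,}049{,}100$ |
| CP rank | $r(7n-6)=1{,}049{,}100$ |

At high rank, Theorem 3 and Lemma 2(b) give the following limits for $r/n^{\lfloor d/2\rfloor}$.

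| $d$ | Suitable $\lceil\log_2d\rceil$ unfoldings | All unfoldings |
|---|---|---|
| 4 | 0.293 | 0.423 |
| 5 | 0.667 | between $2/3$ and $9/10$ |
| 6 | 0.423 | 0.684 |
| 7 | 0.667 | between $9/10$ and $34/35$ |
| 8 | 0.423 | 0.831 |

## VII. Conclusions

In order at least four, a few crossing unfoldings locally restore all the information that a single unfolding discards. For $k$ square unfoldings that separate the modes, this remains true up to a fraction $1-1/\sqrt k$ of full matrix rank. The same constant governs symmetric tensors.

Three questions remain open: the behavior inside the transition window, the exact constant for the family of all unfoldings in fixed odd order, and the number of samples needed to exclude completions on the other components of $Y_F$.
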